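# Super-Focal Randomization Tests under Bernoulli Designs: The Critical Degree Exponent Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owusu (2023) tests for constant treatment effects under network interference with a randomization procedure whose focal units change from one reference assignment to the next. We determine, up to a logarithmic factor, how large the maximum degree $A_{\max}$ can be if the procedure is to control size on every network of $N$ units. We assume a Bernoulli design, exposures determined by neighbors' treatments, bounded outcomes with nonvanishing variance, and joint exposure probabilities bounded away from zero. If $A_{\max}(\log N)^8=o(\sqrt N)$, the test of a specified constant effect is asymptotically valid at every level with each of its three inverse-probability-weighted statistics. If degrees may exceed $\sqrt N$ by any diverging factor, a suitable exposure mapping makes the limiting size arbitrarily close to one. With majority exposure, the limiting size of a 5% test can be arbitrarily close to 9.75%. The positive result rests on a Gaussian approximation for maxima of sums in which each independent input affects a limited number of summands.

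*JEL Classification:* C12, C14, C21

## 1. Introduction

When outcomes respond to other units' treatments, a hypothesis about direct effects reveals only some of the missing potential outcomes. Conditional randomization tests handle this by fixing a set of focal units and using only assignments under which all their outcomes can be imputed (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). Few units or assignments may survive this restriction.

Owusu (2023) proposes an alternative. The observed statistic uses all units with the relevant exposure, called *super-focal* units. Each reference statistic uses those super-focal units that keep this exposure under a new assignment. Since the two statistics are not exchangeable, the justification is asymptotic. Theorems 1 and 2 of that paper assert that validity follows when the statistic converges to the bottom of its support. Their proofs compare tail probabilities at fixed points above that limit. However, the observed and reference statistics can both concentrate at the limit, and then this comparison does not control the p-value.

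We ask how dense the network can be before the procedure fails. Under a Bernoulli design and the boundedness conditions of Section 2, we make three contributions.

First, we prove validity when $A_{\max}(\log N)^8=o(\sqrt N)$, for every network and every exposure mapping of neighbors' treatments. This covers the two variance-ratio statistics and the Kolmogorov–Smirnov statistic. For the variance ratios we also find the asymptotic size and allow an estimated effect.

Second, we show that the exponent $1/2$ cannot be raised. All three tests overreject on suitable unions of cliques whose sizes exceed $\sqrt N$ by an arbitrarily slowly diverging factor. Consistency of the statistic is therefore insufficient, and the two theorems cited above fail for general networks.

Third, we prove a conditional Gaussian approximation for maxima of *read-$k$* sums. These are sums of bounded functions of independent inputs, here binary, in which each input enters at most $k$ summands (Gavinsky et al., 2015). Up to logarithmic factors, the error depends only on the ratio of $k$ to the largest standard deviation.

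Zhong (2024) also lets focal units vary, and obtains finite-sample validity for a different, pairwise test by halving the level. Asymptotic work usually relies on a dependency graph, whose degree can be of order $A_{\max}^2$. When the variance is of order $N$, the criterion of Janson (1988), used for example by Wang et al. (2026), then reaches degrees of about $N^{1/4}$. Barvinok (2024), combined with Michelen and Sahasrabudhe (2019), reaches about $N^{1/3}$ for a single integer-valued sum. Ogburn et al. (2024) state a limit theorem for a scalar estimator under $A_{\max}^2=o(N)$ in a structural equation model, and Park and Wager (2026) treat dense networks with a graph limit and anonymous interference.

The present test requires an approximation to a maximum over up to $N$ sums, conditionally on the observed assignment. The closest results on processes and maxima assume that the degree distribution and covariance kernel stabilize (Jin et al., 2026), or are formulated through the decay of dependence with network distance (Sasaki and Zheng, 2026). Our only restriction on the network is its maximum degree.

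Section 2 sets out the framework, Section 3 gives the procedure and the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathbb I$ for an indicator, and $\Phi$ for the standard normal distribution function. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. The constant $c\in(0,1/2]$ does not depend on $N$. Constants $C$ depend only on $c$ and may change between lines.

## 2. Framework

### 2.1 Setup

There are $N$ units in a fixed undirected network with adjacency matrix $\mathbf A$ and no self-links. Unit $i$ has degree $d_i$, and $\mathcal N_i$ consists of $i$ and its neighbors. Put
$$A_{\max}=\max_i d_i,\qquad \kappa=\frac1N\sum_i\max_{l\in\mathcal N_i}(d_l+1)\le A_{\max}+1 .$$
Potential outcomes are fixed, and the assignment $\mathbf T\in\{0,1\}^N$ is random.

**Assumption 1 (Bernoulli Design and Neighborhood Exposure).** The $T_i$ are independent, with $e_i=\Pr(T_i=1)\in[c,1-c]$. The exposure $\pi_i(\mathbf t)$ depends only on $(t_j:A_{ij}=1)$. The outcome of unit $i$ under $\mathbf t$ is $Y_i(t_i,\pi_i(\mathbf t))$.

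Fix an exposure value $\pi$. Let $s_i=\mathbb I\{\pi_i(\mathbf T)=\pi\}$ and $D_i(t)=s_i\mathbb I\{T_i=t\}$, and define
$$q_i=\mathbb E s_i,\quad q_{ij}=\mathbb E s_is_j,\quad p_i(t)=\mathbb E D_i(t),\quad p_{ij}(t)=\mathbb E D_i(t)D_j(t).$$
Write $y_i=Y_i(0,\pi)$, with mean $\bar y$ and variance $\sigma_y^2=N^{-1}\sum_i(y_i-\bar y)^2$.

**Assumption 2 (Boundedness).** For all $i,j,t$, we have $p_{ij}(t)\ge c$, $|y_i|\le1/c$ and $\sigma_y^2\ge c$.

This corresponds to Assumption 4 of Owusu (2023) at the tested exposure.

### 2.2 The Testing Problem

The null hypothesis is
$$H_0^\tau:\quad Y_i(1,\pi)-Y_i(0,\pi)=\tau\quad\text{for all }i\in[N].$$
Let $\tilde y_i=Y_i^{obs}-\tau T_i$. Under the null, $\tilde y_i=y_i$ whenever $s_i=1$. Given weights $w_i(t)$ and $w_{ij}(t)$, define
$$\hat\sigma_t^2=\frac{\sum_{i<j}w_{ij}(t)(\tilde y_i-\tilde y_j)^2}{N(N-1)},\qquad \hat F_t(y)=\frac1N\sum_iw_i(t)\mathbb I\{\tilde y_i\le y\}.$$
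The three statistics are
$$z_{AR}=\Big|\frac{\hat\sigma_1^2}{\hat\sigma_0^2}-1\Big|,\qquad z_{MR}=\max\Big\{\frac{\hat\sigma_1^2}{\hat\sigma_0^2},\frac{\hat\sigma_0^2}{\hat\sigma_1^2}\Big\},\qquad z_{SK}=\max_y|\hat F_1(y)-\hat F_0(y)|.$$

## 3. The Testing Procedure: Randomization Inference

The following is Procedure 1 of Owusu (2023), with its product formula for inclusion probabilities applied within each arm to units and to pairs. Throughout, the tuning parameter satisfies $\epsilon=o(N)$.

**Procedure 1.**

1. Compute $z^{obs}$ with $w_i(t)=D_i(t)/p_i(t)$ and $w_{ij}(t)=D_i(t)D_j(t)/p_{ij}(t)$.
2. Let primes denote evaluation at another assignment $\mathbf T'$. Call $\mathbf T'$ focal if $\sum_is_iD_i'(t)$ lies between $\epsilon$ and $\sum_is_i-\epsilon$ for $t=0,1$.
3. Draw $\mathbf T'$ from the design conditioned on being focal. Let $p_i^\epsilon(t)$ and $p_{ij}^\epsilon(t)$ be the inclusion probabilities under this law. Compute $z^*$ with
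$$w_i(t)=\frac{s_iD_i'(t)}{q_i\,p_i^\epsilon(t)},\qquad w_{ij}(t)=\frac{s_is_jD_i'(t)D_j'(t)}{q_{ij}\,p_{ij}^\epsilon(t)}.$$
4. Report $pval=\Pr(z^*\ge z^{obs}\mid\mathbf T)$.

Undefined quantities occur with vanishing probability in our results and may be given any value.

### 3.1 Null Hypotheses with Known Parameters

Let $v_i=D_i(1)/p_i(1)-D_i(0)/p_i(0)$. For an independent, unconditioned copy $\mathbf T'$ of $\mathbf T$, define
$$W(x)=\sum_ix_iv_i,\qquad W^*(x)=\sum_ix_i\frac{s_i}{q_i}v_i'.$$
Let $x^\circ_i=1+(y_i-\bar y)^2/\sigma_y^2$, and put $\sigma^2=\operatorname{Var}W(x^\circ)$ and $\omega^2=\operatorname{Var}W^*(x^\circ)$.

**Theorem 1 (Validity below the Threshold).** *Suppose Assumptions 1–2 and $H_0^\tau$ hold, and $A_{\max}(\log N)^8=o(\sqrt N)$. For each of the three statistics and every $\alpha\in(0,1)$,*
$$\limsup_{N\to\infty}\Pr(pval\le\alpha)\le\alpha .$$
*Moreover $\omega\ge\sigma$, and for $z_{AR}$ and $z_{MR}$,*
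$$\Pr(pval\le\alpha)=2\Phi\Big(\frac\omega\sigma\,\Phi^{-1}(\alpha/2)\Big)+o(1).\tag{1}$$

The reason for validity is that averaging $W^*$ over the observed assignment returns a copy of $W$. The reference statistic therefore has the larger covariance. For Gaussian vectors, this orders the rejection probabilities. The next theorem shows that the ordering can fail just above degree $\sqrt N$.

For an interval $I$, consider the exposure mapping
$$\pi_i(\mathbf t)=\mathbb I\Big\{d_i^{-1/2}\sum_jA_{ij}(2t_j-1)\in I\Big\},\tag{2}$$
with tested value $\pi=1$. The choice $I=(0,\infty)$ is the majority exposure used in Owusu's simulations. The choice $I=(-\ell,\ell)$ says that about half of the neighbors are treated.

**Theorem 2 (Failure above the Threshold).** *Let $\bar d_N/\sqrt N\to\infty$, let $e_i=1/2$, and fix $\alpha,\gamma\in(0,1)$. In each case below there are, for all large $N$, disjoint unions of cliques with $A_{\max}\le\bar d_N$ and outcomes satisfying $H_0^\tau$ for which the stated bound holds with all three statistics. Assumptions 1–2 hold with a constant $c$ depending only on $\alpha$ and $\gamma$.*

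*(a) For $I=(-\ell,\ell)$ with a suitable $\ell=\ell(\alpha,\gamma)$, $\ \liminf_N\Pr(pval\le\alpha)\ge1-\gamma$.*

*(b) For $I=(0,\infty)$ and $\alpha\le1/5$, $\ \liminf_N\Pr(pval\le\alpha)\ge2\alpha-\alpha^2-\gamma$.*

When the number treated in a clique sits at an exposure boundary, only one of its treatment arms is exposed. One such clique moves the statistic by more than the usual $\sqrt N$ fluctuation. The reference distribution sees these events too rarely, because it uses only cliques that were exposed in the experiment.

The examples also meet the overlap and dependence conditions of Owusu (2023), after the restriction of the design suggested there; see the remark following the proof. That paper's setup calls the network acyclic, but its proofs do not use this. Indeed, a forest has a unit of degree at most one, whose exposure is determined once it and its neighbor receive treatment $t$. With neighbor-based exposures taking at least two values, its Assumption 4(ii) therefore requires cycles.

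Theorem 1 relies on the following result.

**Theorem 3 (Gaussian Approximation for Read-$k$ Maxima).** *Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means in $[c,1-c]$. For $i\in[N]$, let $X_i\in[-1,1]^J$ be a function of $\xi_{S_i}=(\xi_l)_{l\in S_i}$, where each $l$ lies in at most $k$ of the sets $S_i$ and $1\le k\le N$. Let $W=\sum_i(X_i-\mathbb EX_i)$, and let $Z$ be centered Gaussian with the same covariance. Take $\bar\sigma>0$ with $\bar\sigma^2\ge\max_a\operatorname{Var}W_a$, and put*
$$L=\log(6nNJ),\qquad\delta=(kL^8/\bar\sigma)^{1/4}.$$
*Let $R\subseteq[n]$, possibly empty, satisfy $\mathbb E[W\mid\xi_R]=0$. With probability at least $1-e^{-L}$, for every $b\in(0,1]$,*
$$\sup_{x\ge b\bar\sigma}\big|\Pr(\|W\|_\infty\le x\mid\xi_R)-\Pr(\|Z\|_\infty\le x)\big|\le C(\delta/b+e^{-L}).$$

The proof reveals the inputs one at a time and follows the conditional covariance, an idea from stochastic localization (Eldan, 2013). It uses the smooth-maximum technique of Chernozhukov et al. (2013) and a random order, as in Deng and Zhang (2020). The read-$k$ structure enters through Lemma 2, which bounds changes in the covariance in terms of the actual variance, even when summands cancel.

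#### 3.1.1 Asymptotic size distortion

Below the threshold, the procedure can remain strictly conservative in the limit.

**Corollary 1 (Persistent Conservativeness).** *Under the conditions of Theorem 1, suppose the network has no triangles and $q_i\le1/2$ for all $i$. Then $\omega^2/\sigma^2\ge5/3$. In particular, $\limsup_N\Pr(pval\le0.05)<0.012$ for $z_{AR}$ and $z_{MR}$.*

This agrees qualitatively with the sizes below 1% in Owusu's simulations, although those use complete randomization.

### 3.2 Null Hypotheses with Unknown Parameters

For unknown $\tau$, Owusu follows Berger and Boos (1994) and Ding et al. (2016) in maximizing the p-value over a confidence interval. Write $pval(\tau')$ for the p-value computed with $\tau'$ in place of $\tau$.

**Corollary 2 (Estimated Effects).** *Let $\mathcal I$ be a nonempty set computed from the data, with $\sup_{\tau'\in\mathcal I}|\tau'-\tau|=O_p(\sqrt{\kappa/N})$. For $z_{AR}$ and $z_{MR}$, Theorems 1–2 and Corollary 1 remain true with $pval$ replaced by $\sup_{\tau'\in\mathcal I}pval(\tau')$. The single point $\hat\tau=N^{-1}\sum_iv_iY_i^{obs}$ is such a set.*

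For these two statistics, plugging in $\hat\tau$ is thus valid below the threshold. Above it, maximizing over an interval of this order of length does not restore validity.

## 4. Conclusion

Under Assumptions 1–2, the super-focal test is asymptotically valid on all networks of maximum degree $N^a$ when $a<1/2$. For every $a>1/2$ it can reject a true null with probability close to one. We have not settled degrees between $\sqrt N/(\log N)^8$ and $\sqrt N$, and the logarithmic power is not optimized. The results do not cover complete randomization, Hájek weights, or $z_{SK}$ with an estimated effect.

## Appendix: Lemmas and Main Proofs

We use three standard inequalities.

- **Freedman (1975).** A martingale started at zero, with increments bounded by $\rho$ and predictable variation at most $v$, ever exceeds $x>0$ with probability at most $\exp\{-x^2/(2v+2\rho x)\}$.
- **Anderson (1955).** If $\Omega-\Sigma$ is positive semidefinite, $N(0,\Sigma)$ gives every symmetric convex set at least as much mass as $N(0,\Omega)$ does.
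- **Nazarov** (see Chernozhukov et al., 2017). If $Z\in\mathbb R^J$ is centered Gaussian with all variances at least $s^2$, then $\Pr(x<\max_aZ_a\le x+u)\le(u/s)(\sqrt{2\log J}+2)$.

### A.1 Linearization

For $z_{AR}$ and $z_{MR}$, let $\mathcal X=\{x^\circ\}$. For $z_{SK}$, let $\mathcal X$ consist of the vectors $(\mathbb I\{y_i\le y_j\})_{i\in[N]}$, $j\in[N]$. Put $M=\max_{x\in\mathcal X}|W(x)|$ and $M^*=\max_{x\in\mathcal X}|W^*(x)|$.

**Lemma 1.** *Suppose Assumptions 1–2 and $H_0^\tau$ hold, $\kappa=o(N)$, and $u_N/\kappa\to\infty$. Then*
$$\Pr(M^*\ge M+u_N\mid\mathbf T)-o_p(1)\le pval\le\Pr(M^*\ge M-u_N\mid\mathbf T)+o_p(1).\tag{3}$$

*Proof.* Let $X_i$ be functions of $((T_l,T'_l):l\in\mathcal N_i)$ with $|X_i|\le C$. Reveal the pairs $(T_l,T_l')$ in order, and let $a_{il}$ be the $L^2$ norm of the $l$th martingale difference of $X_i$. It vanishes unless $l\in\mathcal N_i$, and $\sum_la_{il}^2=\operatorname{Var}X_i$. Hence
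$$\sum_{i,j}|\operatorname{Cov}(X_i,X_j)|\le\sum_l\Big(\sum_ia_{il}\Big)^2\le\sum_l(d_l+1)\sum_ia_{il}^2\le CN\kappa.\tag{4}$$

An assignment is focal exactly when both counts $\sum_is_iD_i'(t)$ are at least $\epsilon$. Each count has mean at least $c^2N$. By (4), Chebyshev's inequality and Markov's inequality,
$$\rho:=\Pr(\mathbf T'\text{ is not focal}\mid\mathbf T)=O_p(\kappa/N).$$
Drawing $\mathbf T'$ without conditioning therefore changes $pval$ by at most $\rho$. Replacing $p^\epsilon$ by $p$ changes all weights uniformly by $O_p(\kappa/N)$. After these changes, $Nz_{SK}^{obs}=M$ and $Nz_{SK}^*=M^*$.

For the variance statistics, center the outcomes so that $\bar y=0$. For both observed and reference weights,
$$|w_{ij}(t)-w_i(t)w_j(t)|\le C|\operatorname{Cov}(D_i(t),D_j(t))|+C|\operatorname{Cov}(s_i,s_j)|.$$
Put $\hat m_r=N^{-1}\sum_iw_i(t)y_i^r$. By (4),
$$\hat\sigma_t^2=\hat m_0\hat m_2-\hat m_1^2+O_p(\kappa/N),\tag{5}$$
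and $(\hat m_0,\hat m_1,\hat m_2)$ is within $O_p(\sqrt{\kappa/N})$ of its mean $(1,0,\sigma_y^2)$. Thus
$$\hat\sigma_t^2/\sigma_y^2=1+N^{-1}\sum_ix_i^\circ(w_i(t)-1)+O_p(\kappa/N).$$
So $Nz_{AR}$ and $N(z_{MR}-1)$ equal $M+O_p(\kappa)$ with observed weights, and $M^*+O_p(\kappa)$ with reference weights. The conditional probability, given $\mathbf T$, that an $O_p(\kappa)$ remainder exceeds $u_N/2$ in absolute value is $o_p(1)$. This proves (3). ∎

### A.2 Read-$k$ sums

In Lemmas 2 and 3, the variables $\xi_l$, $X_i$ and $W$ are as in Theorem 3, and $L$ is any number at least $\log(3nNJ)$. Let $\eta_l$ be $\xi_l$ standardized to mean zero and variance one.

**Lemma 2.** *If $J=1$ and $s^2=\mathbb EW^2$, then $\sum_l(\mathbb E[\eta_lW^2])^2\le Ck^2L(s^2+1)$.*

*Proof.* Fix a unit vector $\theta\in\mathbb R^n$. Write $G_S=\sum_{l\in S}\theta_l\eta_l$, $G=G_{[n]}$ and $\theta(S)=\sum_{l\in S}\theta_l^2$. It suffices to show that $|\mathbb E[GW^2]|\le Cks\sqrt L+C$.

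Hoeffding's inequality gives $\Pr(|G_S|>\sqrt{2L\theta(S)}/c)\le2e^{-4L}$. Splitting on this event and using Cauchy–Schwarz, we have for every bounded $Y$
$$|\mathbb E[G_SY]|\le C\sqrt{L\theta(S)}\;\mathbb E|Y|+\sqrt2e^{-2L}\sup|Y|.\tag{6}$$

Let $Y_{ij}=\mathbb E[X_i\mid\xi_{[j]}]-\mathbb E[X_i\mid\xi_{[j-1]}]$, with $L^2$ norm $a_{ij}$. It depends only on $\xi_{S_i}$, is bounded by 2, and vanishes unless $j\in S_i$. Also $\sum_ja_{ij}^2\le1$. Let $Q_j=\sum_iY_{ij}$, a sum of at most $k$ nonzero terms, and let $m_j$ be its $L^2$ norm. Then $\sum_jm_j^2=s^2$. With $W_{<j}=\sum_{l<j}Q_l$,
$$W^2=\sum_jQ_j^2+2\sum_jW_{<j}Q_j.$$

*Cross terms.* We have $\mathbb E[\eta_lW_{<j}Q_j]=0$ for $l\ne j$. For any set $S$, the martingale differences of $\mathbb E[W\mid\xi_S]$ are $\mathbb E[Q_l\mid\xi_S]$, and they vanish for $l\notin S$. Hence $\mathbb E[W_{<j}\mid\xi_{S_i}]$ has second moment at most $\mu_i:=\sum_{l\in S_i}m_l^2$. It is independent of $\eta_j$, so $|\mathbb E[\eta_jW_{<j}Y_{ij}]|\le a_{ij}\sqrt{\mu_i}$. Since $\sum_i\mu_i\le ks^2$ and $\sum_i\theta(S_i)\le k$,
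$$\sum_j|\mathbb E[GW_{<j}Q_j]|\le\sum_i\sqrt{\mu_i}\sum_{j\in S_i}|\theta_j|a_{ij}\le\sum_i\sqrt{\mu_i\theta(S_i)}\le ks.$$

*Square terms.* Define
$$\nu_j(l)=\sum_{i:\,l\in S_i}a_{ij}^2,\qquad b_j=\sum_l\theta_l^2\nu_j(l)=\sum_ia_{ij}^2\theta(S_i),$$
so that $\sum_jb_j\le k$. Fix $j$ with $m_j>0$, and let $K=\{l:\nu_j(l)>m_j^2/k\}$. Then $\theta(K)\le kb_j/m_j^2$.

We have $\mathbb E[\eta_lY_{ij}Y_{i'j}]=0$ for $l\notin S_i\cup S_{i'}$. Inclusion–exclusion therefore gives
$$\mathbb E[GQ_j^2]=\mathbb E[G_KQ_j^2]+2\sum_i\mathbb E[G_{S_i\setminus K}Y_{ij}Q_j]-\sum_{i,i'}\mathbb E[G_{(S_i\cap S_{i'})\setminus K}Y_{ij}Y_{i'j}].$$
Apply (6) to each expectation. The leading terms are controlled by
$$\sqrt{\theta(K)}\,m_j^2\le m_j\sqrt{kb_j},\qquad \sum_i\sqrt{\theta(S_i)}\,a_{ij}m_j\le m_j\sqrt{kb_j},$$
$$\sum_{i,i'}a_{ij}a_{i'j}\sqrt{\theta((S_i\cap S_{i'})\setminus K)}\le k\Big(\sum_{l\notin K}\theta_l^2\nu_j(l)^2\Big)^{1/2}\le m_j\sqrt{kb_j}.$$
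Here Cauchy–Schwarz is applied to at most $k$ and $k^2$ terms. Finally, $\sum_jm_j\sqrt{kb_j}\le ks$, and the remainders in (6) total at most $16\sqrt2\,nk^2e^{-2L}\le C$. ∎

Now reveal the inputs in a set $R\subseteq[n]$ in uniformly random order. Let $\mathcal F_r$ record the first $r$ indices and their values, and write $\mathbb E_r$ for the conditional expectation. Define
$$\Delta_r=\mathbb E_rW-\mathbb E_{r-1}W,\quad V_r=\operatorname{Cov}(W\mid\mathcal F_r),\quad B_r=V_r-V_{r-1},\quad \Gamma_r=B_r+\Delta_r\Delta_r^\top .$$
Let $n_r=|R|-r+1$, so that $\sum_r1/n_r\le L$.

**Lemma 3.** *There is a constant $C_0\ge1$ with the following property. Suppose $s^2\ge\max_aV_{0,aa}$ and $s\ge C_0kL^{3/2}$. Let $\vartheta$ be the first $r$ with $\max_aV_{r,aa}>2s^2$, or $\infty$ if there is none. Then $\Delta_r$ and $\Gamma_r$ are martingale differences. On $\{r\le\vartheta\}$, for all coordinates $a,a'$,*
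$$|\Delta_{r,a}|\le2k,\quad\mathbb E_{r-1}\Delta_{r,a}^2\le\frac{2s^2}{n_r},\quad|B_{r,aa'}|\le Cks\sqrt L,\quad\mathbb E_{r-1}B_{r,aa'}^2\le\frac{Ck^2s^2L}{n_r}.\tag{7}$$
*With probability at least $1-e^{-L}$, we have $\vartheta=\infty$ and $\|\sum_r\Gamma_r\|_\infty\le C_0ksL^{3/2}$.*

*Proof.* Given $\mathcal F_{r-1}$, the vector $\tilde W=W-\mathbb E_{r-1}W$ is a centered read-$k$ sum of the unrevealed inputs. The next index $l$ is uniform on $n_r$ possibilities. Since $\xi_l$ is binary,
$$\Delta_r=\mathbb E_{r-1}[\eta_l\tilde W]\,\eta_l,\qquad\Gamma_r=\mathbb E_{r-1}[\eta_l\tilde W\tilde W^\top]\,\eta_l,$$
where $l$ is held fixed inside the expectations. Both have conditional mean zero.

Changing one input changes $W_a$ by at most $2k$, which gives the first bound in (7). Bessel's inequality gives the second. Apply Lemma 2 to $(\tilde W_a\pm\tilde W_{a'})/2$ and subtract the squares to obtain
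$$\sum_l(\mathbb E_{r-1}[\eta_l\tilde W_a\tilde W_{a'}])^2\le Ck^2s^2L,$$
with the sum over unrevealed $l$. This proves the last two bounds for $\Gamma_r$, and hence for $B_r=\Gamma_r-\Delta_r\Delta_r^\top$.

Stopped at $\vartheta$, each entry of the martingale $\sum_r\Gamma_r$ has increments at most $Cks\sqrt L$ and predictable variation at most $Ck^2s^2L^2$. For large $C_0$, Freedman's inequality shows that all entries stay within $C_0ksL^{3/2}\le s^2$ of zero, except with probability $2J^2e^{-4L}\le e^{-L}$. Outside this event,
$$V_{r,aa}\le V_{0,aa}+\sum_{r'\le r}\Gamma_{r',aa}\le2s^2\quad\text{for all }r\le\vartheta,$$
so $\vartheta=\infty$. ∎

**Lemma 4.** *Let $Z\in\mathbb R^J$ be centered Gaussian and let $L\ge\log(6J)$. For $x,u>0$,*
$$\Pr(x<\|Z\|_\infty\le x+u)\le CuL/x+e^{-L}.$$

*Proof.* The probability that some coordinate with standard deviation below $x/(2\sqrt L)$ exceeds $x$ in absolute value is at most $2Je^{-2L}\le e^{-L}$. Apply Nazarov's inequality to the other coordinates and their negatives. ∎

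### Proof of Theorem 3

We may assume that $\delta/b$ is smaller than a fixed small constant, since otherwise the bound is trivial. Then $\bar\sigma\ge C_0kL^{3/2}$. Replace $X_i$ by $(X_i,-X_i)$ and $J$ by $2J$, keeping $L$, so that $\|W\|_\infty=\max_aW_a$.

*Step 1: smoothing.* Put $\beta=L^2/(\delta\bar\sigma)$. For a threshold $x$, define
$$h(w)=\phi_0(w)=\Big(1+\sum_{a=1}^Je^{\beta(w_a-x)}\Big)^{-1},\qquad\phi_a(w)=e^{\beta(w_a-x)}\phi_0(w).$$
The functions $\phi_0,\dots,\phi_J$ are positive and sum to one. Let $P$ be a monomial of degree $q$ in them, with exponent $j_a$ on $\phi_a$. Then
$$\partial_aP=\beta P(j_a-q\phi_a),\qquad\sum_a\beta P(j_a+q\phi_a)\le2q\beta P.$$
For an ordered tuple $I$ of coordinates, iterate the first formula with every minus sign changed to a plus. This yields a polynomial $P_I^+$ with nonnegative coefficients such that, for bounded $q$ and $p$,
$$|\partial_IP|\le P_I^+,\qquad\sum_{|I|=p}P_I^+\le C\beta^pP.\tag{8}$$

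Write $f[w,V]=\mathbb Ef(w+N(0,V))$. Suppose $V$ and $V+B$ are positive semidefinite. Put $\mathcal D=\sum_a\Delta_a\partial_a$ and $\mathcal B=\frac12\sum_{a,a'}B_{aa'}\partial_a\partial_{a'}$. Gaussian integration by parts gives, for $\lambda\in[0,1]$,
$$\frac d{d\lambda}f[w+\lambda\Delta,V+\lambda B]=((\mathcal D+\mathcal B)f)[w+\lambda\Delta,V+\lambda B].\tag{9}$$
If $\beta\|\Delta\|_\infty\le1$ and $\beta^2\|B\|_\infty\le1$, then (8) gives $|(\mathcal D+\mathcal B)P|\le CP$. Apply Grönwall's inequality to each monomial of $h_I^+$. For $|I|\le4$, we obtain
$$|(\partial_Ih)[w+\lambda\Delta,V+\lambda B]|\le CU_I,\qquad U_I:=h_I^+[w,V],\qquad\sum_{|I|=p}U_I\le C\beta^p.\tag{10}$$
The numbers $U_I$ do not depend on $\Delta$ or $B$.

*Step 2: revealing all inputs.* In this step we assume only that all variances are at most $4\bar\sigma^2$. Apply Lemma 3 with $R=[n]$ and $s=2\bar\sigma$, and let $\Psi_r=h[\mathbb E_rW,V_r]$. Then $\Psi_0=h[0,V_0]$ and $\Psi_n=h(W)$.

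For $r\le\vartheta$, (7) gives $\beta\|\Delta_r\|_\infty\le2\delta^3$ and $\beta^2\|B_r\|_\infty\le C\delta^2$. So (10) applies, with $\mathcal F_{r-1}$-measurable $U_I$. Expand to first order in $\lambda$ with integral remainder, using (9). Then apply (9) once more to the term $\mathcal D^2h$. The result is
$$\Psi_r-\Psi_{r-1}=\big((\mathcal D+\mathcal B+\tfrac12\mathcal D^2)h\big)[\mathbb E_{r-1}W,V_{r-1}]+\mathrm{Rem}_r,$$
where $\mathrm{Rem}_r$ consists of integrals of $\mathcal D^3h$, $\mathcal D\mathcal Bh$, $\mathcal D^2\mathcal Bh$ and $\mathcal B^2h$ along the segment.

The first term is linear in $(\Delta_r,\Gamma_r)$, so it has conditional mean zero. By (7) and Cauchy–Schwarz, each coefficient of $\mathcal D^3$ and $\mathcal D\mathcal B$ has conditional absolute mean at most $Ck\bar\sigma^2\sqrt L/n_r$. For $\mathcal D^2\mathcal B$ and $\mathcal B^2$, the bound is $Ck^2\bar\sigma^2L/n_r$. Using (10) and $\beta k\sqrt L\le1$,
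$$\mathbb E_{r-1}|\mathrm{Rem}_r|\le C\beta^3k\bar\sigma^2\sqrt L/n_r.$$
The sum over $r\le\min(\vartheta,n)$ is at most $C\beta^3k\bar\sigma^2L^{3/2}\le C\delta$. Since $0\le h\le1$ and $\Pr(\vartheta<\infty)\le e^{-L}$,
$$|\mathbb Eh(W)-h[0,V_0]|\le C\delta+e^{-L}.\tag{11}$$

*Step 3: conditioning.* Apply Lemma 3 to the given set $R$, with $s=\bar\sigma$. All $\Delta_r$ vanish because $\mathbb E[W\mid\xi_R]=0$. Hence $V'=\operatorname{Cov}(W\mid\xi_R)$ equals $V_0+\sum_r\Gamma_r$. With probability at least $1-e^{-L}$,
$$\|V'-V_0\|_\infty\le C_0k\bar\sigma L^{3/2}\le\bar\sigma^2.$$
On this event, (11) applies conditionally on $\xi_R$. Also, (8) and (9) give $|h[0,V']-h[0,V_0]|\le C\beta^2\|V'-V_0\|_\infty\le C\delta^2$. So, for every threshold $x$,
$$|\mathbb E[h(W)\mid\xi_R]-\mathbb Eh(Z)|\le C\delta+e^{-L}.$$

*Step 4: removing the smoothing.* With $u=2L/\beta=2\delta\bar\sigma/L$,
$$\mathbb I\{\max_aw_a\le x-u\}-e^{-L}\le h(w)\le\mathbb I\{\max_aw_a\le x+u\}+e^{-L}.$$
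Thus $\Pr(\|W\|_\infty\le x\mid\xi_R)$ lies between $\Pr(\|Z\|_\infty\le x-2u)$ and $\Pr(\|Z\|_\infty\le x+2u)$, up to $C(\delta+e^{-L})$. For $x\ge b\bar\sigma$ we have $x-2u\ge b\bar\sigma/2$, and Lemma 4 finishes the proof. ∎

### Proof of Theorem 1

Let $\Sigma$ and $\Omega$ be the covariance matrices of $(W(x))_{x\in\mathcal X}$ and $(W^*(x))_{x\in\mathcal X}$. Both vectors are centered, and $\mathbb E[W^*(x)\mid\mathbf T']=\sum_ix_iv_i'$. Hence $\Omega-\Sigma$ is positive semidefinite, and in particular $\omega\ge\sigma$.

Since $s_i$ does not depend on $T_i$,
$$v_i=\frac{s_i(T_i-e_i)}{q_ie_i(1-e_i)},\qquad\operatorname{Cov}(v_i,T_l)=\mathbb I\{i=l\}.\tag{12}$$
Bessel's inequality gives $\operatorname{Var}W(x)\ge4\sum_ix_i^2$. Each $\mathcal X$ contains a vector whose entries are all at least one. So $\bar\omega^2:=\max_x\Omega_{xx}\ge4N$.

Let $F$ and $F^*$ be the distribution functions of $\|N(0,\Sigma)\|_\infty$ and $\|N(0,\Omega)\|_\infty$. The function $F^*$ is continuous, and $F\ge F^*$ by Anderson's inequality. For $a\in(0,1)$, choose $t_a$ with $F^*(t_a)=1-a$. Then $t_a\ge\bar\omega\,\Phi^{-1}(1-a/2)$.

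After rescaling by a constant, apply Theorem 3 with $k=A_{\max}+1$ and $\bar\sigma=\bar\omega$. For $W$, take $\xi=\mathbf T$ and $R=\emptyset$. For $W^*$, take $\xi=(\mathbf T,\mathbf T')$ and let $R$ index $\mathbf T$. In both cases $L$ is of order $\log N$ and $\delta\to0$.

Choose $u_N$ with $\kappa=o(u_N)$ and $u_N=o(\bar\omega/\log N)$. For fixed $a$, Theorem 3 and Lemma 4 give
$$\Pr(M^*>t_a\mid\mathbf T)=a+o_p(1),\qquad\Pr(M>t_a\pm u_N)=1-F(t_a)+o(1).$$
Fix a small $\gamma>0$. By (3), $pval\le\alpha-\gamma+o_p(1)$ when $M>t_{\alpha-\gamma}+u_N$. Likewise, $pval\ge\alpha+\gamma-o_p(1)$ when $M\le t_{\alpha+\gamma}-u_N$. Therefore
$$1-F(t_{\alpha-\gamma})-o(1)\le\Pr(pval\le\alpha)\le1-F(t_{\alpha+\gamma})+o(1)\le\alpha+\gamma+o(1).$$
Letting $\gamma\downarrow0$ proves validity. For $z_{AR}$ and $z_{MR}$, we have $1-F(t_a)=2\Phi((\omega/\sigma)\Phi^{-1}(a/2))$. This is continuous at $a=\alpha$ uniformly over $\omega/\sigma\ge1$, which proves (1). ∎

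### Proof of Theorem 2

*Step 1: construction.* Let $m$ be the largest even integer at most $\min(\bar d_N,N^{3/5})$, so that $m/\sqrt N\to\infty$. Take $K=\lfloor\lambda\sqrt m\rfloor$ large cliques of size $m$, with $\lambda>0$ chosen below. They contain $o(N)$ units. Divide the other units into cliques of sizes 5 and 7. Then $\kappa\le7+Km^2/N=o(m)$.

Set $y_i=1$ on half of each large clique and on two units of each small clique, and $y_i=0$ elsewhere. Let $Y_i(t,\cdot)=y_i+\tau t$. In case (a), take $\ell\le1/2$.

Let $q$ be the exposure probability in a large clique. It converges to $q_\infty=2\Phi(\ell)-1$ in case (a) and to $q_\infty=1/2$ in case (b). For distinct units of one large clique, $p_{ij}(t)\to q_\infty/4$ by the central limit theorem.

In a small clique, two units with the same treatment share the sum in (2). Whichever treatment they share, this sum can equal 0 or 2, and these values give opposite exposures. Different cliques are independent. So Assumption 2 holds, and in the same way it holds for the other exposure value.

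*Step 2: the large cliques.* Put $\zeta_i=2T_i-1$ and $f(h)=\mathbb I\{h/\sqrt{m-1}\in I\}$. For a large clique $g$, define
$$H_g=\sum_{i\in g}\zeta_i,\qquad\chi_g=f(H_g-1)-f(H_g+1),\qquad a_g=\tfrac12\{f(H_g-1)+f(H_g+1)\}.$$
For $i\in g$, we have $s_i=a_g+\zeta_i\chi_g/2$, and so $v_i=(2a_g\zeta_i+\chi_g)/q$.

Call $g$ *split* if $\chi_g\ne0$. In case (b), this happens only at $H_g=0$, and then $\chi_g=-1$. In case (a), it happens at two opposite values of $H_g$, asymptotic to $\pm\ell\sqrt m$, which give opposite signs. By the de Moivre–Laplace theorem, $\sqrt m\Pr(\chi_g\ne0)$ has a positive limit. For any $\mu>0$, we can therefore choose $\lambda$ so that $K\Pr(\chi_g\ne0)\to\mu$.

Since $\mathbb Ev_i=0$, for any bounded fixed coefficients $x_i$,
$$\sum_{i\in g}x_iv_i=\frac{\chi_g-\mathbb E\chi_g}{q}\sum_{i\in g}x_i+\mathrm{Rem}_g.\tag{13}$$
Here $\mathrm{Rem}_g$ is the centered version of $(2a_g/q)\sum_{i\in g}x_i\zeta_i$, so it has variance $O(m)$. These independent remainders sum to $O_p(\sqrt{Km})=o_p(m)$. The small cliques contribute $O_p(\sqrt N)=o_p(m)$. The same statements hold for $W^*$ given $\mathbf T$, with coefficients $x_is_i/q$.

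Let $\mathcal E$ be the set of large cliques whose units are all exposed under $\mathbf T$. Then $|\mathcal E|/K\to q_\infty$ in probability. Any other large clique has no exposed unit or is split under $\mathbf T$. The split ones contribute to the leading term of $W^*$ an amount with expected absolute value $O(K\cdot m^{-1/2}\cdot m^{-1/2}\cdot m)=o(m)$.

Each $x\in\mathcal X$ has the same average on every large clique. Let $\bar x\in[1,C]$ be the largest of these averages. From (13),
$$\frac{qM}{\bar xm}=\Big|\sum_{g=1}^K(\chi_g-\mathbb E\chi_g)\Big|+o_p(1),\qquad\frac{qM^*}{\bar xm}=\frac1q\Big|\sum_{g\in\mathcal E}(\chi_g'-\mathbb E\chi_g)\Big|+o_p(1).\tag{14}$$
Let $\mathcal G$ be the event that no clique in $\mathcal E$ is split under $\mathbf T'$. Then $\Pr(\mathcal G\mid\mathbf T)\to e^{-q_\infty\mu}$ in probability. We now apply Lemma 1 with $\kappa=o(u_N)$ and $u_N=o(m)$.

*Step 3: case (a).* Here $\mathbb E\chi_g=0$, so the second expression in (14) is $o_p(1)$ on $\mathcal G$. If $\sum_g\chi_g\ne0$, the first is at least $1-o_p(1)$, and then
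$$pval\le1-e^{-q_\infty\mu}+o_p(1).$$
The sum $\sum_g\chi_g$ converges in law to a difference of two independent Poisson variables of mean $\mu/2$. Choose $\mu$ so large that this difference is nonzero with probability at least $1-\gamma$. Then choose $\ell$ so small that $1-e^{-q_\infty\mu}<\alpha$.

*Step 4: case (b).* Take $\mu<-2\log(1-\alpha)$. Since $\alpha\le1/5$, this gives $\mu<1/2$. On $\mathcal G$, the second expression in (14) is $\mu+o_p(1)$. If some large clique is split under $\mathbf T$, the first is at least $1-\mu-o_p(1)$. As $1-\mu>\mu$, it follows that
$$pval\le1-e^{-\mu/2}+o_p(1),$$
and $1-e^{-\mu/2}<\alpha$. Some large clique is split with probability tending to $1-e^{-\mu}$. This approaches $2\alpha-\alpha^2$ as $\mu\uparrow-2\log(1-\alpha)$. ∎

**Remark.** Assumption 3 of Owusu (2023) asks for overlap at every assignment in the support. Restrict the design to assignments in which each of the four treatment–exposure groups has at least $c'N$ units. For small $c'$, (4) shows that this removes probability $O(\kappa/N)$. As in Lemma 1, the change does not affect (3). Assumption 5 of that paper is used to ensure that only $o(N^4)$ pairs of pairs of units are dependent. Here there are at most $4N^3m$.

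### Proof of Corollary 1

Let $\eta_i$ be the standardized $T_i$, and put $\tilde x_i=x_i^\circ/(q_i\sqrt{e_i(1-e_i)})$. By (12), $W(x^\circ)=\sum_i\tilde x_is_i\eta_i$. Let $f_{ij}=\mathbb E[s_i\eta_j]$, so that $\sum_jf_{ij}^2\le q_i(1-q_i)$ by Bessel's inequality.

The moment $\mathbb E[s_i\eta_is_j\eta_j]$ equals $q_i$ if $i=j$, and vanishes for distinct nonadjacent units. Adjacent units have disjoint sets of neighbors, so for them it equals $f_{ij}f_{ji}$, and $q_{ij}=q_iq_j$. Using $2\tilde x_i\tilde x_jf_{ij}f_{ji}\le\tilde x_i^2f_{ij}^2+\tilde x_j^2f_{ji}^2$,
$$\sigma^2\le\sum_i\tilde x_i^2q_i(2-q_i)\le\frac34\sum_i\tilde x_i^2.$$
Passing from $\sigma^2$ to $\omega^2$ multiplies the $(i,j)$ term by $q_{ij}/(q_iq_j)$, which changes only the diagonal terms. Hence
$$\omega^2-\sigma^2=\sum_i\tilde x_i^2(1-q_i)\ge\frac12\sum_i\tilde x_i^2\ge\frac23\sigma^2.$$
The numerical bound follows from (1). ∎

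### Proof of Corollary 2

The estimator $\hat\tau$ is unbiased, and has variance $O(\kappa/N)$ by (4).

Using $\tau'$ replaces $y_i$ by $y_i+(\tau-\tau')T_i$. This leaves the observed variances unchanged, because $T_i$ is constant within an observed arm.

For the reference variances, (5) holds with the modified outcomes, uniformly over $|\tau-\tau'|\le1$. So $\hat\sigma_t^2$ changes by $(\tau-\tau')\Lambda_t+O_p(\kappa/N)$. Here $\Lambda_t$ is a fixed polynomial in $\tau-\tau'$ and the bounded averages $N^{-1}\sum_iw_i(t)g_i$, with $g_i\in\{1,y_i,T_i,y_iT_i\}$.

Since $\mathbf T'$ is independent of $\mathbf T$, the mean of each average does not depend on $t$. By (4), $\Lambda_1-\Lambda_0=O_p(\sqrt{\kappa/N})$. Uniformly over $\tau'\in\mathcal I$, the difference $\hat\sigma_1^2-\hat\sigma_0^2$ therefore changes by $O_p(\kappa/N)$, and each variance changes by $O_p(\sqrt{\kappa/N})$. The difference itself is $O_p(\sqrt{\kappa/N})$, so $Nz^*$ changes by $O_p(\kappa)$.

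Hence (3) holds for $\sup_{\tau'\in\mathcal I}pval(\tau')$. The proofs above use the p-value only through (3). ∎
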